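# A Short Proof of Exact Phoneme Discovery by the Information Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A phoneme can be identified by the distribution of the words that contain it. Wang et al. (2022) build their information quantizer on this principle, and their main theorem states that its empirical risk minimizer recovers the phoneme inventory exactly, except with exponentially small probability. We prove this theorem in about one page, using compactness, Markov's inequality and one elementary inequality for the KL divergence. The proof does not need their density-ratio assumption. It also avoids their linear growth lemma, which we show to be false in general. When linear growth does hold, our argument improves the dependence of the sample size on the smallest Jensen-Shannon divergence $J$ between phonemes from $J^{-4}$ to $J^{-1}$, up to logarithmic factors.

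## 1 Introduction

Word labels are easier to collect than phonetic transcriptions, so it is natural to ask whether they suffice for learning phonemes. Wang, Feng, Hasegawa-Johnson and Yoo (2022) propose the *information quantizer* (IQ), which predicts a distribution over words from a speech segment and rounds the prediction to one of $K$ code distributions. Their Theorem 1 says that, with enough data, the $K$ codes are exactly the $K$ phonemes.

The original proof rests on four lemmas. It establishes uniform convergence of the empirical KL divergence, and converts the average error into a pointwise one through a linear growth inequality. It then carries out a perturbation analysis of the codebook, first on seen and then on unseen segments. A further expansion, Sanov's theorem and the inversion of a logarithmic inequality finish the argument.

Our proof has two steps. First, a model that fits the sample as well as the truth does is, with high probability, within a small *multiplicative* factor of the truth almost everywhere. Second, such a factor barely changes $\log(1+D_{\rm KL})$. One well-quantized example of a phoneme therefore forces all its segments, seen or unseen, to be well quantized.

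This paper makes three contributions: (1) a short, self-contained proof of the theorem that holds for all minimizers simultaneously; (2) a better dependence on $J$ under the growth inequality used in the original proof; and (3) examples showing that this inequality can fail, and that our conventions for reading the theorem are necessary.

## 2 Related works

The closest work is Wang et al. (2022), which contains the only earlier proof of the theorem known to us. We have not examined the text of the related dissertation (Wang, 2023). We keep four ideas from their proof: comparing the minimizer with the true parameter and true codebook, covering the parameter set by a net, separating phonemes by the Jensen-Shannon divergence, and counting codes at the end. We replace the analysis that connects these ideas.

Two other lines of work are relevant. The first concerns likelihood estimation. Consistency by compactness goes back to Wald (1949). Applying Markov's inequality to a power of the likelihood ratio is also classical (Chernoff, 1952; Wong and Shen, 1995; Golubev and Spokoiny, 2009). Our Lemma 1 is an instance of these methods, proved here in full.

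The second concerns clustering conditional distributions. KL quantization of label distributions is studied by Dhillon et al. (2003) and Lazebnik and Raginsky (2007). Nikulin and McLachlan (2010), following Pollard (1981), prove convergence of the optimal empirical KL distortion. Korchinski et al. (2026) recover the latent classes of a random grammar exactly by clustering context distributions, assuming a stable clustering procedure. Our Lemma 2 supplies the stability needed for IQ. It combines the standard three-point identity for the KL divergence (see, e.g., Alsup et al., 2021) with a bound on the mean absolute log ratio of the kind found in Pinsker (1964).

## 3 Semantic-driven Phoneme Discovery

### 3.1 Notation

A random speech segment $X\in\mathbb X$ comes with a word label $Y$ from a finite vocabulary $\mathbb Y$. For a function of $(X,Y)$, we write $\mathbb E$ for its expectation and $\|\cdot\|_\infty$ for the essential supremum of its absolute value, both under the true distribution. Logarithms are natural, and inequalities between distributions are coordinatewise. The Jensen-Shannon divergence is
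$$D_{\rm JS}(P\|P'):=\tfrac12D_{\rm KL}\big(P\,\|\,\tfrac{P+P'}2\big)+\tfrac12D_{\rm KL}\big(P'\,\|\,\tfrac{P+P'}2\big).$$

### 3.2 Problem Formulation

**Definition 1.** *(Phoneme inventory; Wang et al., 2022) Two segments belong to the same phoneme when they induce the same distribution over words. Thus there are a map $z:\mathbb X\to\{1,\dots,K\}$ and distinct distributions $P_1,\dots,P_K$ with $P_{Y|X=x}=P_{z(x)}$.*

The learner knows $K\ge2$ and sees independent copies $(x_i,y_i)$, $1\le i\le n$, of $(X,Y)$. It outputs an assignment $\hat z:\mathbb X\to\{1,\dots,K\}$, whose **token error rate** is
$$P_{\rm TER}(\hat z):=\min_\pi\mathbb P\{z(X)\ne\pi(\hat z(X))\},$$
where $\pi$ ranges over permutations. **Exact discovery** means $P_{\rm TER}(\hat z)=0$.

## 4 Information Quantizer

### 4.1 Phoneme inventory discovery with IQ

An IQ is a pair $(\theta,q)\in\Theta\times\mathbb Q_K$. The parameter $\theta$ specifies a word posterior $P^\theta_{Y|X}$. As in the proof of Wang et al. (2022, Appendix A.3), $\Theta$ lies in a ball of radius $R$ in $\mathbb R^d$.

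The quantizer $q$ has code distributions $Q_1,\dots,Q_K$. As in their Equation 8, it is **nearest-neighbor**: $q(P)$ is a code minimizing $D_{\rm KL}(P\|Q_k)$, with ties broken arbitrarily. The assignment $\hat z(x)$ is the index of the code chosen for $P^\theta_{Y|X=x}$. The class $\mathbb Q_K$ may consist of all such quantizers, or of any subclass that contains a quantizer $q^*$ with the true codes $P_1,\dots,P_K$.

### 4.2 Training

For a fixed $\lambda>0$, an **empirical risk minimizer (ERM)** is a pair minimizing $\mathcal L_{\rm CE}(\theta)+\lambda\mathcal L_{\rm Q}(\theta,q)$, where
$$\mathcal L_{\rm CE}(\theta):=-\frac1n\sum_{i=1}^n\log P^\theta_{Y|X}(y_i|x_i),\qquad
\mathcal L_{\rm Q}(\theta,q):=\frac1n\sum_{i=1}^nD_{\rm KL}\big(P^\theta_{Y|X=x_i}\,\|\,q(P^\theta_{Y|X=x_i})\big).$$

### 4.3 Theoretical Guarantee

Write
$$\ell_\theta(x,y):=\log\frac{P^\theta_{Y|X}(y|x)}{P_{Y|X}(y|x)},$$
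with $\log(0/0):=0$. We list the assumptions with their original numbering.

**Assumption 1.** *(bounded density ratios) For all $\theta,q,x,y$, both $-\ell_\theta(x,y)$ and $\log\big[P_{Y|X}(y|x)/q(P^\theta_{Y|X=x})(y)\big]$ lie in a fixed interval $[C_l,C_u]$.*

**Assumption 2.** *(log-smoothness) For some $\rho>0$ and all $\theta,\theta',x,y$, we have $\big|\log\big[P^\theta_{Y|X}(y|x)/P^{\theta'}_{Y|X}(y|x)\big]\big|\le\rho\|\theta-\theta'\|$.*

**Assumption 3.** *(realizability) The set $\Theta^*:=\{\theta\in\Theta:P^\theta_{Y|X}=P_{Y|X}\}$ is nonempty.*

**Assumption 4.** *(uniform prior) Each phoneme has probability $1/K$.*

By Assumptions 2 and 3, every posterior has the same support as the true one, each $\ell_\theta$ is bounded, and
$$|\ell_\theta-\ell_{\theta'}|\le\rho\|\theta-\theta'\|\ \text{ everywhere},\qquad \mathbb E\,e^{\ell_\theta}=1.\tag{1}$$

Define the separation $J$, the required accuracy $\eta$ and the set $B$ of inaccurate parameters by
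$$J:=\min_{j\ne k}D_{\rm JS}(P_j\|P_k)\in(0,\log2],\qquad \eta:=\frac J{4K+12},\qquad B:=\{\theta\in\Theta:\|\ell_\theta\|_\infty>\eta\}.$$
In terms of the squared Hellinger distance $h(\theta):=\mathbb E(e^{\ell_\theta/2}-1)^2$, put $\kappa:=\frac14\inf_{\theta\in B}h(\theta)$, or $\kappa:=1$ if $B$ is empty. None of these quantities depends on $n$ or $\lambda$.

**Theorem 1.** *Under Assumptions 2–4, we have $\kappa>0$. With $N:=(1+\rho R/\kappa)^d$, every ERM achieves $P_{\rm TER}(\hat z)=0$ outside an event of probability at most*
$$Ne^{-\kappa n}+Ke^{-n/(8K)}.\tag{2}$$
*In particular, there are positive constants $\alpha$ and $c(j,k)$, independent of $n$ and $\delta$, with the following property. For every $\delta\in(0,1]$, exact discovery holds with probability at least $1-\delta$ whenever*
$$n\ge\frac{\alpha\log(2/\delta)}{\min\{\epsilon^{*2},\log\frac K{K-1}\}},\qquad \epsilon^*:=\min_{j\ne k}c(j,k)\,D_{\rm JS}(P_j\|P_k)^2.\tag{3}$$

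Condition (3) is the bound in Theorem 1 of Wang et al. (2022), with their $O(\log\frac1\delta)$ written out as $\alpha\log\frac2\delta$. The two logarithms agree up to a factor of 2 for $\delta\le\frac12$. Section 5 shows that an additive constant is unavoidable as $\delta\to1$.

The two terms of (2) correspond to the two ways in which training can fail: an inaccurate model may fit the sample, or a phoneme may be underrepresented.

The constants in (3) depend on the model and the data distribution. In the original proof this dependence enters through the constant $\gamma$ of a growth inequality, which is the case $s=1$ of (4) below. Given such an inequality, our constants are explicit too.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and that, for some $\gamma,s>0$,*
$$\mathbb E\,D_{\rm KL}(P^\theta_{Y|X}\|P_{Y|X})\ge\gamma\,{\rm dist}(\theta,\Theta^*)^s\quad\text{for all }\theta\in\Theta.\tag{4}$$
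*Then (2) holds with $\kappa$ replaced, also in $N$, by*
$$\kappa_0:=\frac{\gamma}{16e^{|C_l|}}\left(\frac J{\rho(4K+12)}\right)^s.$$

For $s=1$ the exponent is of order $J$, whereas the original exponent $\epsilon^{*2}$ is of order $J^4$, with the other constants held fixed. For every $s\le4$ we have $\kappa_0\ge(cJ^2)^2$, where $c$ depends only on $\gamma,s,\rho,C_l$ and $K$. Both results are proved in Appendix A.

## 5 Analysis

This section is not used in the proofs. Let $\mathbb Y=\{0,1\}$, $K=2$, $P_1={\rm Ber}(1/3)$ and $P_2={\rm Ber}(2/3)$, and allow the codes ${\rm Ber}(t)$ with $0.01\le t\le0.99$.

For the first three observations, take segments $u,v,w$ with phonemes $1,2,1$ and probabilities $\frac12-m,\frac12,m$, where $0<m<\frac12$. The model is exact on $u$ and $v$, and outputs ${\rm Ber}(\theta)$ on $w$, with $\theta\in[\frac13,\frac23]$. Assumptions 1–4 hold with constants independent of $m$.

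**Linear growth can fail** Here $\Theta^*=\{\frac13\}$, and the left side of (4) is at most $\frac92m(\theta-\frac13)^2$. No $\gamma>0$ satisfies (4) with $s=1$. Hence Lemma 2 of Wang et al. (2022) is false in general, although their theorem survives.

**The constants must depend on the distribution** With probability $(1-m)^n$, the sample misses $w$. Then $(\frac23,q^*)$ is an ERM with token error rate $m$. The required sample size therefore diverges as $m\to0$, while $J,K,d,R,\rho,C_l,C_u$ stay fixed.

**The additive constant is needed** Let $n=1$. Choose a likelihood maximizer $\theta\in\{\frac13,\frac23\}$ and the codes $P^\theta_{Y|X=x_1}$ and ${\rm Ber}(0.01)$. This pair is an ERM, and it sends every segment to the first code. So some ERM fails on every sample of size one. With $\log(1/\delta)$ in place of $\log(2/\delta)$, condition (3) would admit $n=1$ for some $\delta<1$.

**Boundedness cannot be omitted** Now let $\mathbb X=\{1,2,\dots\}$, give every segment positive probability, and split the segments into two equiprobable phonemes. Let $\Theta=\{0,1,2,\dots\}$, where model $\theta$ is correct except that it exchanges $P_1$ and $P_2$ at $x=\theta$. Assumptions 1–4 hold, and $\mathcal L_{\rm Q}(\theta,q^*)=0$ for all $\theta$. Every $\theta\ge1$ absent from the sample has the same loss as $\theta=0$. Thus every sample has an ERM $(\theta,q^*)$ with $\theta\ge1$, and this ERM has positive error.

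## 6 Conclusion

Exact discovery by IQ follows from a classical likelihood bound and a Lipschitz property of $\log(1+D_{\rm KL})$. Measuring the error multiplicatively lets a single chain of inequalities handle seen and unseen segments together, with no perturbation analysis of the codebook and no growth condition on the model.

## A Proofs of Theoretical Results

### A.1 Exact Discovery Guarantee

The first lemma says that inaccurate models rarely fit the sample as well as the truth does.

**Lemma 1.** *Under Assumptions 2 and 3, we have $\kappa>0$. Outside an event of probability at most $Ne^{-\kappa n}$, every $\theta\in B$ satisfies $\sum_i\ell_\theta(x_i,y_i)<0$.*

*Proof.* We may assume that $B$ is nonempty. Suppose $\kappa=0$. Since $B$ is bounded, it contains a Cauchy sequence along which $h\to0$. By (1), the corresponding functions $\ell_\theta$ converge uniformly to a bounded function $\ell$. Then $\|\ell\|_\infty\ge\eta$ and $\mathbb E(e^{\ell/2}-1)^2=0$, a contradiction.

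Take a maximal $2\kappa/\rho$-separated subset of $B$. By comparing volumes, it has at most $N$ points. If $\sum_i\ell_\theta(x_i,y_i)\ge0$ for some $\theta\in B$, then by (1) the nearest point $\theta'$ of the subset satisfies $\sum_i\ell_{\theta'}(x_i,y_i)\ge-2\kappa n$. For each fixed $\theta'$, Markov's inequality bounds the probability of this by
$$e^{\kappa n}\big(\mathbb E\,e^{\ell_{\theta'}/2}\big)^n=e^{\kappa n}\big(1-\tfrac12h(\theta')\big)^n\le e^{\kappa n}(1-2\kappa)^n\le e^{-\kappa n}.$$
A union bound completes the proof. □

The second lemma substitutes for the triangle inequality. Put $\varphi(P,Q):=\log\big(1+D_{\rm KL}(P\|Q)\big)$.

**Lemma 2.** *If distributions $P,P'$ satisfy $e^{-a}P'\le P\le e^aP'$, then $\varphi(P,Q)\le\varphi(P',Q)+2a$ for every distribution $Q$.*

*Proof.* We may assume that $D:=D_{\rm KL}(P'\|Q)$ is finite. All sums run over the common support of $P$ and $P'$. The inequality $|\log t|\le\log t+1/t$ gives $\sum P'|\log(P'/Q)|\le D+1$. Since $|P-P'|\le(e^a-1)P'$,
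$$D_{\rm KL}(P\|Q)=\sum P\log\frac P{P'}+D+\sum(P-P')\log\frac{P'}Q\le a+D+(e^a-1)(1+D).$$
Hence $1+D_{\rm KL}(P\|Q)\le a+e^a(1+D)\le e^{2a}(1+D)$. □

*Proof of Theorem 1.* Let $\mathbb X_0$ be the set of $x$ such that $|\ell_\theta(x,y)|\le\|\ell_\theta\|_\infty$ for all $\theta$ and $y$. By (1), it suffices to impose this condition on a countable dense set of parameters, so $\mathbb X_0$ has probability one.

If $n_k$ is the number of examples of phoneme $k$, Markov's inequality gives
$$\mathbb P\{n_k<\tfrac n{2K}\}\le2^{n/(2K)}\,\mathbb E\,2^{-n_k}=2^{n/(2K)}\big(1-\tfrac1{2K}\big)^n\le e^{-n/(8K)}.$$
So, outside an event of probability at most (2), every $x_i$ lies in $\mathbb X_0$, every $n_k$ is at least $n/(2K)$, and the conclusion of Lemma 1 holds. Fix such a sample and any ERM $(\hat\theta,\hat q)$, and write $p_x:=P^{\hat\theta}_{Y|X=x}$.

*The posterior is accurate.* For $\theta^*\in\Theta^*$ we have $\mathcal L_{\rm Q}(\theta^*,q^*)=0$, so $\mathcal L_{\rm CE}(\hat\theta)\le\mathcal L_{\rm CE}(\theta^*)$. This says that $\sum_i\ell_{\hat\theta}(x_i,y_i)\ge0$. Hence $\hat\theta\notin B$, and
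$$e^{-\eta}P_{z(x)}\le p_x\le e^\eta P_{z(x)}\qquad\text{for all }x\in\mathbb X_0.\tag{5}$$

*Each segment receives a code close to its phoneme.* By optimality of $\hat q$ and (5),
$$\mathcal L_{\rm Q}(\hat\theta,\hat q)\le\mathcal L_{\rm Q}(\hat\theta,q^*)\le\frac1n\sum_iD_{\rm KL}(p_{x_i}\|P_{z(x_i)})\le\eta.$$
Let $x\in\mathbb X_0$ and $k=z(x)$. Since $n_k\ge n/(2K)$, some training segment $x'$ of phoneme $k$ has $D_{\rm KL}(p_{x'}\|\hat q(p_{x'}))\le2K\eta$. Using (5),
$$\begin{aligned}
\varphi(P_k,\hat q(p_x))&\le\varphi(p_x,\hat q(p_x))+2\eta&&\text{(Lemma 2 with }a=\eta)\\
&\le\varphi(p_x,\hat q(p_{x'}))+2\eta&&\text{(nearest neighbor)}\\
&\le\varphi(p_{x'},\hat q(p_{x'}))+6\eta&&\text{(Lemma 2 with }a=2\eta)\\
&\le(2K+6)\eta=J/2<\log(1+J).
\end{aligned}$$
Thus $D_{\rm KL}(P_{z(x)}\|\hat q(p_x))<J$ for all $x\in\mathbb X_0$.

*No code is shared.* For $j\ne k$ and any distribution $Q$,
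$$D_{\rm KL}(P_j\|Q)+D_{\rm KL}(P_k\|Q)=2D_{\rm JS}(P_j\|P_k)+2D_{\rm KL}\big(\tfrac{P_j+P_k}2\,\|\,Q\big)\ge2J.$$
So on $\mathbb X_0$ the $K$ phonemes use disjoint, nonempty sets of code indices. There are only $K$ indices, so each phoneme uses exactly one, and $P_{\rm TER}(\hat z)=0$. This proves (2).

To obtain (3), take $c(j,k):=\sqrt\kappa/J^2$, so that $\epsilon^{*2}=\kappa$, and take $\alpha:=16\log_2(N+K)$. Since $\log\frac K{K-1}\le\frac2K$, under (3) the quantity (2) is at most
$$(N+K)\exp\Big(-\frac n{16}\min\Big\{\epsilon^{*2},\log\frac K{K-1}\Big\}\Big)\le(N+K)(\delta/2)^{\log_2(N+K)}\le\delta.\qquad\square$$

### A.2 Explicit Dependence on the Separation

*Proof of Corollary 1.* If $B$ is empty, the first term of (2) is not needed. Otherwise let $\theta\in B$. By (1), ${\rm dist}(\theta,\Theta^*)\ge\eta/\rho$. Using (4), then $t\le e^t-1$ with $\mathbb E\,e^{\ell_\theta}=1$, and finally $\ell_\theta\le|C_l|$, we get
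$$\gamma(\eta/\rho)^s\le\mathbb E\big[\ell_\theta e^{\ell_\theta}\big]\le\mathbb E(e^{\ell_\theta}-1)^2\le4e^{|C_l|}h(\theta).$$
Hence $\kappa\ge\kappa_0$. The bound (2) is decreasing in $\kappa$, so it holds with $\kappa_0$. □
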